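# Critical step sizes for iterative algorithms for split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the step sizes $\lambda_n$ may tend to zero in two algorithms for consistent split variational inclusions in real Hilbert spaces, one due to Moudafi and the other to Dey, Izuchukwu, Taiwo and Reich. Each inclusion involves a maximal monotone and an inverse strongly monotone mapping, and the step sizes obey an upper bound of the usual kind. For regular step sizes, such as $n^{-a}$, we prove that the unregularized algorithms converge weakly to a solution of every such problem if and only if $\liminf n^{1/4}\lambda_n>0$ and $\liminf n^{1/6}\lambda_n>0$, respectively. In finite dimensions the exact conditions are $\sum\lambda_n^2=\infty$ and $\sum\lambda_n^3=\infty$. In particular, the Brézis–Lions theorem on the proximal point algorithm does not extend to two or more maximal monotone mappings with a common zero: for products of their resolvents, the critical exponent drops from $1/2$ to $1/4$. We also find the exact range of power-law parameters for which Tikhonov regularization gives strong convergence to the prescribed solution.

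## 1 Introduction

All Hilbert spaces in this paper are real. Given a maximal monotone mapping $\mathscr B$ and $\lambda>0$, we write $J_\lambda^{\mathscr B}=(I+\lambda\mathscr B)^{-1}$. The basic method for solving the inclusion $0\in\m\mathscr B(x)$ is the proximal point algorithm
$$z_{n+1}=J^{\mathscr B}_{\lambda_n}z_n .$$
Rockafellar [17] proved that it converges weakly to a solution, if one exists, when $\inf\lambda_n>0$. Brézis and Lions [4] showed that $\sum\lambda_n^2=\infty$ suffices, and a rotation of the plane shows that this condition is necessary. Thus $\lambda_n=n^{-a}$ is allowed exactly when $a\le1/2$, both in the plane and in infinite dimensions.

The *split variational inclusion* (SVI) couples two inclusions through a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$. It asks for $x\in\mathscr H_1$ with
$$0\in\mathscr B_1(x)+f_1(x)\quad\text{and}\quad 0\in\mathscr B_2(Ax)+f_2(Ax).\tag{1.1}$$
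This problem is due to Moudafi [14]. It contains the split variational inequality [6] and the split common null point problem [5]. We denote its solution set by $\Omega$ and put
$$R_{i,\lambda}=I-J_\lambda^{\mathscr B_i}(I-\lambda f_i),\qquad i=1,2 .$$

We study two algorithms, with parameters $\gamma,\lambda_n\in(0,1]$ and $\alpha_n\ge0$:
$$z_{n+1}=J^{\mathscr B_1}_{\lambda_n}\big((I-\lambda_nf_1)(z_n-\gamma A^*R_{2,\lambda_n}Az_n)-\lambda_n\alpha_n\mathscr Fz_n\big),\tag{M}$$
$$z_{n+1}=J^{\mathscr B_1}_{\lambda_n}\big(z_n-\lambda_nf_1z_n-\lambda_nA^*R_{2,\lambda_n}Az_n-\lambda_n\alpha_n\mathscr Fz_n\big).\tag{D}$$
With $\alpha_n=0$ and constant $\lambda_n$, (M) is Moudafi's algorithm. When $\alpha_n=0$, $A=I$, $\gamma=1$ and $f_1=f_2=0$, it is the method of alternating resolvents. Algorithm (D) was proposed by Dey, Izuchukwu, Taiwo and Reich [9]. Their weak convergence theorem (for $\alpha_n=0$) and their strong convergence theorem both assume $\inf\lambda_n>0$.

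Vanishing step sizes are attractive in (D), because they remove the need to know $\|A\|$ or the constants of $f_1$ and $f_2$. This raises the following question: *how fast may $\lambda_n$ tend to zero?* The Brézis–Lions theorem suggests that the divergence of a series should decide the matter. We show that this is true in finite dimensions and false in general, and we find the correct condition for regular step sizes.

Put $\bar\lambda=\sup\lambda_n$. We call a problem *admissible* if the following assumptions hold.

- **(A1)** $\mathscr B_1$ and $\mathscr B_2$ are maximal monotone.
- **(A2)** $f_1$ and $f_2$ are $\tau$-inverse strongly monotone.
- **(A3)** $\mathscr F:\mathscr H_1\to\mathscr H_1$ is $\sigma$-strongly monotone and $L$-Lipschitz.
- **(A4)** $\Omega\neq\emptyset$.
- **(A5)** $\bar\lambda<2\tau$. Moreover, with $\nu=1-\bar\lambda/(4\tau)$, we have $\gamma\|A\|^2<2\nu$ for (M), and $\bar\lambda(1/\tau+\|A\|^2/\nu)<2$ for (D).

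Assumption (A5) holds, with $\tau$ large, whenever $A=I$ and $f_1=f_2=0$. The set $\Omega$ is closed and convex, so there is a unique $u\in\Omega$ such that
$$\langle\mathscr Fu,x-u\rangle\ge0\qquad\forall x\in\Omega.\tag{1.2}$$

An algorithm *always* has a property if it has that property for every admissible problem and every $z_1$. We call $\{\lambda_n\}$ *regular* if $n(1-\lambda_{n+1}/\lambda_n)$ has a finite limit, its *index*. Powers of $n$, with or without logarithmic factors, are regular. For $\lambda_n=\lambda_1n^{-a}$ with $a\ge0$, our necessary and sufficient conditions for always converging to a solution are as follows.

| | $\alpha_n=0$, finite dimensions | $\alpha_n=0$, Hilbert spaces, weak convergence | $\alpha_n=n^{-b}$, Hilbert spaces, strong convergence to $u$ |
|---|---|---|---|
| (M) | $a\le1/2$ | $a\le 1/4$ | $a<b\le1-a$ |
| (D) | $a\le1/3$ | $a\le 1/6$ | $2a<b\le1-a$ |

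The middle column is our main result (Theorem 5.3). We do not characterize irregular step sizes in infinite dimensions. Our counterexamples use general maximal monotone mappings, so we make no claim of necessity for smaller classes, such as subdifferentials.

The weak convergence theorems for such schemes in [2, 5, 7, 9, 14] keep the resolvent parameters fixed or bounded away from zero. Passty [15] allows vanishing parameters, but treats weighted averages and zeros of the sum. Tao [18] has recently given counterexamples to convergence for a different class of splitting methods with variable smoothing. For Tikhonov terms in forward–backward methods, see [3, 16].

Our counterexample builds on two known ideas. Genel and Lindenstrauss [10] prescribe an orbit first and extend the mapping afterwards. Hundal [12] uses an orbit that moves slowly along a curve on the unit sphere. These examples, like Güler's [11], converge weakly but not strongly. Our orbit returns infinitely often close to one and the same unit vector, and does not converge even weakly.

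Section 2 contains auxiliary facts, and Section 3 gives estimates for a single step. The convergence theorems are proved in Section 4 and the counterexample is constructed in Section 5. Section 6 treats products of resolvents and power-law parameters.

## 2 Preliminaries

A mapping $f$ is *$\tau$-inverse strongly monotone* ($\tau$-ism) if $\langle fx-fy,x-y\rangle\ge\tau\|fx-fy\|^2$ for all $x,y$. It is *firmly nonexpansive* if it is $1$-ism. It is *$\sigma$-strongly monotone* if $\langle fx-fy,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$.

**Lemma 2.1** [1].

1. Every monotone subset of $\mathscr H\times\mathscr H$ is contained in the graph of a maximal monotone mapping.
2. If $\mathscr B$ is maximal monotone, then $J_\lambda^{\mathscr B}$ and $I-J^{\mathscr B}_\lambda$ are everywhere defined and firmly nonexpansive.
3. If $T:\mathscr H\to\mathscr H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.
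4. Let $K\ne\emptyset$. If $\lim\|x_n-p\|$ exists for each $p\in K$ and all weak cluster points of $\{x_n\}$ lie in $K$, then $\{x_n\}$ converges weakly to a point of $K$.

**Lemma 2.2.** Let $\mathscr B$ be maximal monotone, let $f$ be $\tau$-ism, and put $R_\lambda=I-J_\lambda^{\mathscr B}(I-\lambda f)$.

1. For $\lambda,\mu>0$ we have $\|R_\mu x-R_\lambda x\|\le|1-\mu/\lambda|\,\|R_\lambda x\|$. In particular, $\|R_\lambda x\|\ge(\lambda/\mu)\|R_\mu x\|$ when $\lambda\le\mu$.
2. If $\lambda\le2\tau$, then $I-R_\lambda$ is nonexpansive and $R_\lambda$ is $(1-\lambda/(4\tau))$-ism.

*Proof.* (1) Fix $x$ and let $J_\lambda$ be the resolvent of $\mathscr B(\cdot)+f(x)$. Then $R_\lambda x=x-J_\lambda x$. The resolvent identity reads $J_\lambda x=J_\mu\big(x-(1-\mu/\lambda)R_\lambda x\big)$, and $J_\mu$ is nonexpansive.

(2) Both $J^{\mathscr B}_\lambda$ and $I-\lambda f$ are nonexpansive. Put $r=R_\lambda x-R_\lambda y$ and $\varphi=fx-fy$. The monotonicity of $\mathscr B$ gives $\langle r-\lambda\varphi,x-y-r\rangle\ge0$. Hence
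$$\langle r,x-y\rangle\ge\|r\|^2+\lambda\tau\|\varphi\|^2-\lambda\langle\varphi,r\rangle\ge\Big(1-\frac{\lambda}{4\tau}\Big)\|r\|^2.\qquad\square$$

**Lemma 2.3.** Let $\{\lambda_n\}$ be regular with index $a$, and put $S_n=\sum_{j\le n}\lambda_j^2$. Then $\lambda_n=n^{-a+o(1)}$, and $\lambda_j/\lambda_n\to1$ when $n\to\infty$ and $j/n\to1$. If $a<1/2$, then $S_n=O(n\lambda_n^2)$.

*Proof.* The first two assertions follow by summing $\log(\lambda_{n+1}/\lambda_n)=-(a+o(1))/n$. If $a<a'<1/2$, then $n^{a'}\lambda_n$ is eventually increasing. Thus $\lambda_j\le C(n/j)^{a'}\lambda_n$ for $j\le n$, which gives the third. $\square$

## 3 Properties of the iteration mappings

In this section the problem is admissible and $\lambda,\mu\in(0,\bar\lambda]$. To treat both algorithms at once, we set, for the rest of the paper,
$$m=2,\ \ \gamma(\lambda)=\gamma\ \ \text{for (M)};\qquad m=3,\ \ \gamma(\lambda)=\lambda\ \ \text{for (D)};\qquad\gamma_n=\gamma(\lambda_n).$$
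Define $G_\lambda=\gamma(\lambda)A^*R_{2,\lambda}A$ and
$$V_\lambda=(I-\lambda f_1)(I-G_\lambda)\ \ \text{for (M)},\qquad V_\lambda=I-\lambda f_1-G_\lambda\ \ \text{for (D)}.$$
Both algorithms then read $z_{n+1}=J^{\mathscr B_1}_{\lambda_n}(V_{\lambda_n}z_n-\lambda_n\alpha_n\mathscr Fz_n)$. The unregularized step is $\Psi_\lambda=J_\lambda^{\mathscr B_1}V_\lambda$, and it fixes every point of $\Omega$. We also put
$$E_\lambda(z)=\|R_{1,\lambda}z\|^2+\gamma(\lambda)\|R_{2,\lambda}Az\|^2,\qquad \operatorname{Res}(z)=\|R_{1,\bar\lambda}z\|^2+\|R_{2,\bar\lambda}Az\|^2 .$$
Lemmas 2.1(3) and 2.2(2) show that
$$x_n\rightharpoonup x\ \text{ and }\ \operatorname{Res}(x_n)\to0\quad\Longrightarrow\quad x\in\Omega.\tag{3.1}$$
In this section, $c$ and $C$ denote positive constants that depend only on $\tau,\gamma,\bar\lambda$ and $\|A\|$.

**Lemma 3.1.** The mapping $\Psi_\lambda$ is nonexpansive. For all $z,e\in\mathscr H_1$ and $p\in\Omega$,
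$$\|z-\Psi_\lambda z\|^2\le CE_\lambda(z),\qquad E_\lambda(z)\ge c\lambda^m\operatorname{Res}(z),\tag{3.2}$$
$$\|J_\lambda^{\mathscr B_1}(V_\lambda z-e)-p\|^2\le\|z-p\|^2-cE_\lambda(z)-2\langle e,z-p\rangle+C\|e\|^2.\tag{3.3}$$

*Proof.* Given $z$ and $z'$, put $r=R_{2,\lambda}Az-R_{2,\lambda}Az'$. Let $\varphi$ be the difference of the values of $f_1$ that occur in $V_\lambda z$ and $V_\lambda z'$. Then
$$V_\lambda z-V_\lambda z'=z-z'-\gamma(\lambda)A^*r-\lambda\varphi .$$
We claim that
$$\|V_\lambda z-V_\lambda z'\|^2\le\|z-z'\|^2-c\big(\gamma(\lambda)\|r\|^2+\lambda\|\varphi\|^2\big).\tag{3.4}$$

For (M), the mapping $I-G_\lambda$ lowers the squared distance by at least $\gamma(2\nu-\gamma\|A\|^2)\|r\|^2$, by Lemma 2.2(2). Then $I-\lambda f_1$ lowers it by at least $\lambda(2\tau-\lambda)\|\varphi\|^2$. For (D), put $Q=\nu\|r\|^2+\tau\|\varphi\|^2$. Then
$$\langle A^*r+\varphi,z-z'\rangle\ge Q,\qquad\|A^*r+\varphi\|^2\le(\|A\|^2/\nu+1/\tau)Q .$$
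In both cases (A5) gives (3.4). In particular, $\Psi_\lambda$ is nonexpansive.

Put $z^+=J^{\mathscr B_1}_\lambda(V_\lambda z-e)$. Since $\|V_\lambda z-(I-\lambda f_1)z\|\le\|G_\lambda z\|$, we have
$$\|z-z^+-R_{1,\lambda}z\|\le\|G_\lambda z\|+\|e\|.\tag{3.5}$$
Hence $\|z-z^+\|\le CE_\lambda(z)^{1/2}+\|e\|$. This gives the first inequality in (3.2). The second follows from Lemma 2.2(1).

Now take $z'=p$, so that $r=R_{2,\lambda}Az$. Put $y=V_\lambda z-V_\lambda p$ and
$$w=y-(z^+-p)=z-z^+-G_\lambda z-\lambda\varphi .$$
Since the resolvent is firmly nonexpansive,
$$\|z^+-p\|^2\le\|y-e\|^2-\|w-e\|^2=\|y\|^2-\|w\|^2-2\langle e,z^+-p\rangle .$$
By (3.5), $\|R_{1,\lambda}z\|\le\|w\|+2\|G_\lambda z\|+\lambda\|\varphi\|+\|e\|$. Therefore
$$E_\lambda(z)\le C\big(\|w\|^2+\gamma(\lambda)\|r\|^2+\lambda\|\varphi\|^2+\|e\|^2\big).$$
Combining these estimates with (3.4), we obtain
$$\|z^+-p\|^2\le\|z-p\|^2-cE_\lambda(z)+C\|e\|^2-2\langle e,z-p\rangle+2\|e\|\|z-z^+\|.$$
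Young's inequality absorbs the last term, and (3.3) follows. $\square$

**Lemma 3.2.** If $\eta:=|1-\mu/\lambda|\le1$, then $\|\Psi_\mu z-\Psi_\lambda z\|\le C\eta\,E_\lambda(z)^{1/2}$.

*Proof.* We have $\gamma(\mu)\le2\gamma(\lambda)$ and $|\gamma(\mu)-\gamma(\lambda)|\le\eta\gamma(\lambda)$. Lemma 2.2(1) therefore gives
$$\|G_\mu z-G_\lambda z\|\le3\eta\|A\|\gamma(\lambda)\|R_{2,\lambda}Az\|.$$
For fixed $z$, write $\Psi_\lambda z=U_\lambda(z-G_\lambda z)$ with $U_\lambda=J_\lambda^{\mathscr B_1}(I-\lambda f)$. Here $f=f_1$ for (M), while for (D) $f$ is the constant mapping with value $f_1z$. Put $y=z-G_\lambda z$. By Lemma 2.2,
$$\|\Psi_\mu z-\Psi_\lambda z\|\le\|G_\mu z-G_\lambda z\|+\|U_\mu y-U_\lambda y\|\le\|G_\mu z-G_\lambda z\|+\eta\|y-\Psi_\lambda z\|.$$
Finally, $\|y-\Psi_\lambda z\|\le\|G_\lambda z\|+\|z-\Psi_\lambda z\|\le CE_\lambda(z)^{1/2}$. $\square$

## 4 Convergence of the algorithms

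In this section constants may also depend on the problem, the parameter sequences and $z_1$. When $\alpha_n\equiv0$, inequality (3.3) with $e=0$ gives
$$cE_n\le\|z_n-p\|^2-\|z_{n+1}-p\|^2\qquad\forall p\in\Omega,\quad\text{where }E_n:=E_{\lambda_n}(z_n).\tag{4.1}$$
Thus $\|z_n-p\|$ is nonincreasing and $\sum E_n<\infty$.

**Example 4.1.** Let $\mathscr H_1=\mathscr H_2=\mathbb R^2$, $A=I$ and $f_1=f_2=0$. Let $\mathscr B_1$ be the normal cone mapping of $\mathbb R\times\{0\}$, let $\mathscr B_2(x,y)=(-y,x)$, and let $\mathscr Fz=z-(1,0)$. Then $\Omega=\{0\}$. Starting from $z_1=(1,0)$, we get $z_n=(x_n,0)$, where
$$x_{n+1}=\Big(1-\frac{\gamma_n\lambda_n^2}{1+\lambda_n^2}\Big)x_n+\lambda_n\alpha_n(1-x_n).\tag{4.2}$$
If $\alpha_n\equiv0$ and $\sum\lambda_n^m<\infty$, then $\inf x_n>0$.

**Theorem 4.2.** Let $\alpha_n\equiv0$. The iterates converge to a point of $\Omega$ for every admissible problem with $\dim\mathscr H_1<\infty$ and every $z_1$ if and only if $\sum\lambda_n^m=\infty$.

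*Proof.* Example 4.1 shows necessity. If the series diverges, then (3.2) and (4.1) give $\liminf\operatorname{Res}(z_n)=0$. By (3.1), some subsequence converges to a point $p\in\Omega$. Since $\|z_n-p\|$ is nonincreasing, $z_n\to p$. $\square$

In infinite dimensions this argument yields only a weakly convergent subsequence. The next theorem controls the residual of every iterate.

**Theorem 4.3.** Let the problem be admissible, let $\alpha_n\equiv0$, and suppose that $|\lambda_{n+1}-\lambda_n|=O(\lambda_n/n)$. Then
$$\lambda_n^m\operatorname{Res}(z_n)=o(n^{-1/2}).$$
If, in addition, $\liminf n^{1/(2m)}\lambda_n>0$, then $\{z_n\}$ converges weakly to a point of $\Omega$.

*Proof.* Put $d_n=\|z_{n+1}-z_n\|$. By Lemmas 3.1 and 3.2, $d_n\le CE_n^{1/2}$ and, for large $n$,
$$d_{n+1}\le\|\Psi_{\lambda_{n+1}}z_{n+1}-\Psi_{\lambda_{n+1}}z_n\|+\|\Psi_{\lambda_{n+1}}z_n-\Psi_{\lambda_n}z_n\|\le d_n+\frac Cn E_n^{1/2}.$$
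Hence $d_n\le d_j+\frac Cn\sum_{n/2\le i\le n}E_i^{1/2}$ whenever $n/2\le j\le n$. Averaging over these $j$ and using the Cauchy–Schwarz inequality, we find that
$$d_n\le\frac Cn\sum_{n/2\le i\le n}E_i^{1/2}\le\frac C{\sqrt n}\Big(\sum_{i\ge n/2}E_i\Big)^{1/2}=o(n^{-1/2}).$$
(For constant step sizes this is the familiar estimate of [8].)

By (4.1), $cE_n\le2\|z_1-p\|d_n$. Together with (3.2), this proves the first assertion. Under the additional hypothesis, $\operatorname{Res}(z_n)\to0$. We conclude by (3.1) and Lemma 2.1(4). $\square$

With regularization, no restriction on the variation of the parameters is needed.

**Theorem 4.4.** The iterates always converge strongly to the solution $u$ of (1.2) if
$$\sum\lambda_n\alpha_n=\infty\qquad\text{and}\qquad\alpha_n/\lambda_n^{m-1}\to0.\tag{4.3}$$
If $\alpha_n/\lambda_n^{m-1}$ has a limit in $[0,\infty]$, then (4.3) is also necessary.

*Proof.* Put $\beta_n=\lambda_n\alpha_n$ and $\Gamma_n=\|z_n-u\|^2$. Assume (4.3), so that $\beta_n=o(\lambda_n^m)$. Apply (3.3) with $p=u$ and $e=\beta_n\mathscr Fz_n$. By (A3),
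$$\langle\mathscr Fz_n,z_n-u\rangle\ge\sigma\Gamma_n+\langle\mathscr Fu,z_n-u\rangle,\qquad\|\mathscr Fz_n\|^2\le C(1+\Gamma_n).$$
Using also (3.2), we get, for large $n$,
$$\Gamma_{n+1}\le(1-\sigma\beta_n)\Gamma_n+2\beta_n\langle\mathscr Fu,u-z_n\rangle-c\lambda_n^m\operatorname{Res}(z_n)+C\beta_n^2.\tag{4.4}$$
Young's inequality gives $\Gamma_{n+1}\le(1-\sigma\beta_n/2)\Gamma_n+C\beta_n$, so $\{z_n\}$ is bounded.

Given $\varepsilon>0$, there is a number $K$ such that
$$\langle\mathscr Fu,u-z_n\rangle\le\varepsilon+K\operatorname{Res}(z_n)\qquad\forall n .$$
Otherwise we could choose iterates for which the left-hand side exceeds $\varepsilon$ and the residuals tend to zero. By (3.1), a weak cluster point of these iterates would contradict (1.2).

Since $\beta_n=o(\lambda_n^m)$, (4.4) now gives $\Gamma_{n+1}\le(1-\sigma\beta_n)\Gamma_n+3\varepsilon\beta_n$ for large $n$. As $\sum\beta_n=\infty$, we obtain $\limsup\Gamma_n\le3\varepsilon/\sigma$. Hence $z_n\to u$.

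For necessity, suppose first that $\sum\beta_n<\infty$. On $\mathbb R$, take $A=I$, $\mathscr B_i=f_i=0$ and $\mathscr F=\sigma I$ with $\sigma\sup\beta_n<1$. Then $u=0$, while for $z_1=1$ the iterates tend to $\prod(1-\sigma\beta_n)>0$.

Suppose next that $\sum\beta_n=\infty$ and $\liminf\beta_n/\lambda_n^m>0$. If $x_n\to0$ in (4.2), then $x_{n+1}-x_n\ge\beta_n/2$ for large $n$, which is impossible. $\square$

**Remark 4.5.** For (D) with $\inf\lambda_n>0$, condition (4.3) reduces to $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The hypothesis $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^2)$ of [9] is therefore unnecessary. In this special case our argument is of a well-known type; compare Maingé [13].

## 5 Failure of weak convergence

**Theorem 5.1.** Let $\alpha_n\equiv0$ and let $\{\lambda_n\}$ be regular, with
$$\sum\lambda_n^m=\infty\qquad\text{and}\qquad\liminf n^{1/(2m)}\lambda_n=0 .$$
Then there exist a separable Hilbert space $\mathscr H$, maximal monotone mappings $\mathscr B_1,\mathscr B_2$ on $\mathscr H$ with $0\in\mathscr B_1(0)\cap\mathscr B_2(0)$, and unit vectors $z_1,q$ with the following property. For $A=I$ and $f_1=f_2=0$, the iterates satisfy
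$$\liminf\langle z_n,q\rangle\le\tfrac14,\qquad\limsup\langle z_n,q\rangle\ge\tfrac34 .$$

The iterates will follow a curve on the unit sphere that passes through $q$ infinitely often. A passage near time $n$ takes about $\sqrt n$ steps, and its total effect on the squared distance to the curve is of order $\sqrt n\,\lambda_n^m$, up to factors fixed in advance. The following lemma selects times at which this effect is small.

**Lemma 5.2.** Under the hypotheses of Theorem 5.1, let $M\in\mathbb N$ and $\varepsilon>0$. Then there exist $N>M$ and $\theta\in(0,\varepsilon]$ such that, with
$$\mathcal I=\Big\{n:\ M\le n<N,\ \ \theta\sum_{n<j<N}\lambda_j<2\Big\},$$
the following statements hold.

- **(a)** $\theta\sum_{M\le n<N}\lambda_n\ge2$.
- **(b)** $\theta^2S_N\le\varepsilon$.
- **(c)** $|\gamma_n/\gamma_N-1|\le\varepsilon$ for all $n\in\mathcal I$.
- **(d)** $(1+\theta^2/\gamma_N^2)\sum_{n\in\mathcal I}\gamma_n\lambda_n^2\le\varepsilon$.

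*Proof.* Since $\sum\lambda_n^m=\infty$, we have $S_N\to\infty$, and the index satisfies $a\le1/2$. Put $\theta=(\varepsilon/S_N)^{1/2}$. Then (b) holds, and $\theta\to0$ as $N\to\infty$.

By Lemma 2.3, $S_N\le N^{1-2a+o(1)}$, so $N\theta\lambda_N\to\infty$. Hence
$$P:=\lceil4/(\theta\lambda_N)\rceil+1=o(N),$$
and $\lambda_n/\lambda_N\to1$ uniformly for $N-P\le n\le N$. For large $N$ it follows that $N-P\ge M$ and $\theta\sum_{N-P<j<N}\lambda_j\ge2$. This gives (a) and $\mathcal I\subset(N-P,N)$, and therefore (c).

The left-hand side of (d) is now at most
$$C\Big(\frac{\gamma_N\lambda_N}{\theta}+\frac{\theta\lambda_N}{\gamma_N}\Big).$$
The second term tends to zero because $\lambda_N/\gamma_N$ is bounded. The first is at most $\varepsilon^{-1/2}\lambda_N^{m-1}S_N^{1/2}$. If $a<1/2$, this is $O(\sqrt N\lambda_N^m)$ by Lemma 2.3, so its lower limit is zero. If $a=1/2$, it is at most $N^{-1/2+o(1)}$. In either case (d) holds for arbitrarily large $N$. $\square$

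*Proof of Theorem 5.1.* We proceed in five steps.

**Step 1: the parameters.** Let $\varepsilon_0\in(0,1)$, to be fixed at the end, and put $N_0=1$ and $\theta_0=1$. For $k=1,2,\dots$, define
$$\Lambda_k=1+\sum_{1\le j<k}\frac{1+\rho_j}{h_j},\qquad\varepsilon_k=\min\{\theta_{k-1},\ \varepsilon_02^{-k}\Lambda_k^{-2}\}.$$
Apply Lemma 5.2 with $M=N_{k-1}$ and $\varepsilon=\varepsilon_k$ to obtain $N_k$, $\theta_k$ and $\mathcal I_k$. Then put
$$\rho_k=\theta_k/\gamma_{N_k},\qquad h_k=(\varepsilon_k/N_k)^{1/2}.$$
The sequence $\{\theta_k\}$ is nonincreasing.

Put $\delta_n=\theta_k\lambda_n$ for $N_{k-1}\le n<N_k$, and let
$$s_1=0,\qquad s_{n+1}=s_n+\delta_n,\qquad\ell_k=s_{N_k}.$$
By (a) and (b),
$$\ell_k-\ell_{k-1}\ge2,\qquad\sum_n\delta_n^2\le\varepsilon_0.\tag{5.1}$$
Define $\theta(s)=\theta_k$ for $s\in(\ell_{k-1},\ell_k]$. The *windows* $W_k=(\ell_k-2,\ell_k]$ are pairwise disjoint, and $\theta(\cdot)$ is constant on each of them. Moreover, $s_{n+1}\in W_k$ if and only if $n\in\mathcal I_k$. Let $t_k=\ell_k-1$ be the midpoint of $W_k$.

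**Step 2: the curve.** Let $\mathscr K=L^2(\mathbb R)\oplus\mathbb Rq$, where $\|q\|=1$, and let $\mathscr H=\mathscr K\oplus\ell^2$. Let $\{\xi_k\}$ be an orthonormal basis of $\mathscr K^\perp=\ell^2$.

Fix a smooth, even function $g\ge0$ that is nonincreasing on $[0,\infty)$, is supported in $[-\frac12,\frac12]$, and has $L^2$ norm one. In the rest of this proof, $C$ depends only on $g$. Put
$$x(s)=g(\cdot-s),\qquad\kappa(s)=\langle x(s),x(0)\rangle .$$
The function $\kappa$ is smooth and even, $\kappa(0)=1$, and $\kappa(s)=0$ for $|s|\ge1$. It is nonincreasing on $[0,\infty)$, because $g$ is a mixture of indicator functions of centered intervals. We have
$$\langle x(s),x(t)\rangle=\kappa(s-t),\qquad\langle x'(s),x(t)\rangle=\kappa'(s-t).$$
In particular, the vectors $x(t_k)$ are orthonormal and are orthogonal to every $x'(t_j)$.

Let $\phi_k(s)=\kappa(s-t_k)$. Both $\phi_k$ and $\phi_k'$ vanish outside $W_k$. Define
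$$X(s)=x(s)+\sum_k\phi_k(s)\big(q-x(t_k)\big),\qquad v(s)=\sum_k\big(\phi_k(s)x'(t_k)+\phi_k'(s)q\big).$$
These curves lie in $\mathscr K$, and $\|X'\|,\|X''\|,\|v\|\le C$. Also,
$$X(t_k)=q,\qquad\langle X(\ell_k),q\rangle=0.\tag{5.2}$$

Expanding the inner products gives
$$\langle X(s),X(t)\rangle=\kappa(s-t)+\sum_{j\ne k}\phi_j(s)\phi_k(t),\qquad\langle x'(t_j),X(t)\rangle=-\phi_j'(t).$$
Hence $\|X(s)\|=1$, and
$$\langle X'(s),X(t)\rangle=\kappa'(s-t)+\chi(s,t),\qquad\langle v(s),X(t)\rangle=\omega(s,t)+\chi(s,t),\tag{5.3}$$
where
$$\omega(s,t)=\sum_j\big(\phi_j'(s)\phi_j(t)-\phi_j(s)\phi_j'(t)\big),\qquad\chi(s,t)=\sum_{j\ne k}\phi_j'(s)\phi_k(t).$$
The function $\omega$ is antisymmetric and vanishes unless $s$ and $t$ lie in the same window. The function $\chi$ vanishes unless $s$ and $t$ lie in two different windows, and $|\chi|\le\kappa_1:=\max|\kappa'|$.

**Step 3: the mapping $\mathscr B_1$.** For $s>0$, put
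$$b_1(s)=\theta(s)\big(v(s)-X'(s)\big).$$
By (5.3), $\langle b_1(s),X(t)\rangle=\theta(s)\big(\omega(s,t)-\kappa'(s-t)\big)$. In particular, $\langle b_1(s),X(s)\rangle=0$. Since $\theta(\cdot)$ is constant on each window, $(\theta(s)-\theta(t))\,\omega(s,t)=0$. Thus, for $s\le t$,
$$\langle b_1(s)-b_1(t),X(s)-X(t)\rangle=\big(\theta(s)-\theta(t)\big)\kappa'(s-t)\ge0 .$$
Since $X$ takes its values in $\mathscr K$, the set
$$\{(0,0)\}\cup\{(X(s),\,b_1(s)+\zeta):\ s>0,\ \zeta\in\mathscr K^\perp\}$$
is monotone. Let $\mathscr B_1$ be a maximal monotone extension of it.

**Step 4: the mapping $\mathscr B_2$.** If $s>0$ lies in no window, put $Y(s)=X(s)$ and $b_2(s)=0$. If $s\in W_k$, put
$$Y(s)=X(s)+h_k\xi_k,\qquad b_2(s)=-\rho_kv(s)-\kappa_1\sum_{j<k}\frac{\rho_j+\rho_k}{h_j}\,\xi_j .$$
The components in $\mathscr K^\perp$ will make different passages through $q$ compatible with monotonicity.

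By (5.3), $\langle b_2(s),Y(s)\rangle=0$ for all $s$. Consequently,
$$\langle b_2(s)-b_2(t),Y(s)-Y(t)\rangle=-\langle b_2(s),Y(t)\rangle-\langle b_2(t),Y(s)\rangle .$$
There are three cases.

- If $s$ or $t$ lies in no window, both terms on the right vanish.
- If $s,t\in W_k$, the right-hand side is $\rho_k\big(\omega(s,t)+\omega(t,s)\big)=0$.
- If $s\in W_k$ and $t\in W_j$ with $j<k$, it is $\rho_k\chi(s,t)+\rho_j\chi(t,s)+\kappa_1(\rho_j+\rho_k)\ge0$.

Hence $\{(0,0)\}\cup\{(Y(s),b_2(s)):s>0\}$ is monotone. Let $\mathscr B_2$ be a maximal monotone extension of it. We record that
$$\|b_2(s)\|\le C(1+\rho_k)\Lambda_k\qquad\forall s\in W_k.\tag{5.4}$$

**Step 5: the iterates follow the curve.** Write $R_n=I-J^{\mathscr B_2}_{\lambda_n}$. Both algorithms now read
$$z_{n+1}=J^{\mathscr B_1}_{\lambda_n}(z_n-\gamma_nR_nz_n).$$
Take $z_1=X(0)$ and put $D_n=\|z_n-X(s_n)\|$, so that $D_1=0$.

Fix $n$ with $N_{k-1}\le n<N_k$. Write $t=s_{n+1}$, so that $\theta(t)=\theta_k$, and put
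$$w_n=Y(t)+\lambda_nb_2(t)-X(s_n),\qquad r=R_nz_n-\lambda_nb_2(t),\qquad\hat z=X(s_n)-\gamma_n\lambda_nb_2(t).$$
Since $b_2(t)\in\mathscr B_2(Y(t))$, we have $R_n\big(X(s_n)+w_n\big)=\lambda_nb_2(t)$. The firm nonexpansiveness of $R_n$ gives
$$\langle r,\,z_n-X(s_n)-w_n\rangle\ge\|r\|^2 .$$
Using $\gamma_n\le1$, we deduce that
$$\|z_n-\gamma_nR_nz_n-\hat z\|^2\le D_n^2-2\gamma_n\langle r,w_n\rangle-\gamma_n\|r\|^2\le D_n^2+\gamma_n\|w_n\|^2.\tag{5.5}$$

Next, $X(t)=J^{\mathscr B_1}_{\lambda_n}\big(X(t)+\lambda_nb_1(t)+\zeta\big)$ for every $\zeta\in\mathscr K^\perp$. Choose $\zeta$ to be the component of $\hat z$ in $\mathscr K^\perp$. We obtain $\|J^{\mathscr B_1}_{\lambda_n}\hat z-X(t)\|\le\|w_n'\|$, where
$$\begin{aligned}w_n'&=P_{\mathscr K}\hat z-X(t)-\lambda_nb_1(t)\\&=\big(X(t-\delta_n)-X(t)+\delta_nX'(t)\big)+\Big(\frac{\gamma_n}{\gamma_{N_k}}-1\Big)\delta_nv(t).\end{aligned}$$
Together with (5.5), this gives $D_{n+1}\le(D_n^2+\gamma_n\|w_n\|^2)^{1/2}+\|w_n'\|$. By induction,
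$$\sup_nD_n\le\Big(\sum_n\gamma_n\|w_n\|^2\Big)^{1/2}+\sum_n\|w_n'\|.\tag{5.6}$$

It remains to estimate the two sums. If $n\notin\mathcal I_k$, then $\|w_n\|\le C\delta_n$ and $\|w_n'\|\le C\delta_n^2$. If $n\in\mathcal I_k$, then (5.4) and (c) give
$$\|w_n\|\le C\delta_n+h_k+C\lambda_n(1+\rho_k)\Lambda_k,\qquad\|w_n'\|\le C\delta_n^2+C\varepsilon_k\delta_n .$$
Now $|\mathcal I_k|\,h_k^2\le\varepsilon_k$ and $\sum_{n\in\mathcal I_k}\delta_n\le3$. Therefore (5.1) and (d) imply
$$\sum_n\gamma_n\|w_n\|^2+\sum_n\|w_n'\|\le C\varepsilon_0+C\sum_{k\ge1}\varepsilon_k\Lambda_k^2\le C\varepsilon_0 .$$
By (5.6), $\|z_n-X(s_n)\|\le C\sqrt{\varepsilon_0}$ for all $n$.

It follows from (5.2) that $|\langle z_{N_k},q\rangle|\le C\sqrt{\varepsilon_0}$ for every $k$. By (5.1), each $t_k$ is within $\sqrt{\varepsilon_0}$ of some $s_n$, and for this $n$ we have $\|z_n-q\|\le C\sqrt{\varepsilon_0}$. Since $t_k\to\infty$, the theorem follows on choosing $\varepsilon_0$ small enough. $\square$

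We can now state the main result. It covers $\alpha_n\equiv0$ and, more generally, any summable regularization.

**Theorem 5.3.** Let $\{\lambda_n\}$ be regular and let $\sum\lambda_n\alpha_n<\infty$. The iterates always converge weakly to a point of $\Omega$ if and only if
$$\liminf n^{1/4}\lambda_n>0\ \ \text{for (M)},\qquad\liminf n^{1/6}\lambda_n>0\ \ \text{for (D)}.$$

*Proof.* Let $\alpha_n\equiv0$ first. Sufficiency follows from Theorem 4.3. Necessity follows from Example 4.1 if $\sum\lambda_n^m<\infty$, and from Theorem 5.1 otherwise.

In general, put $\beta_n=\lambda_n\alpha_n$. Then
$$\|z_{n+1}-\Psi_{\lambda_n}z_n\|\le\beta_n\|\mathscr Fz_n\|.\tag{5.7}$$
For $p\in\Omega$, this gives $\|z_{n+1}-p\|\le(1+L\beta_n)\|z_n-p\|+\beta_n\|\mathscr Fp\|$. Hence $\{z_n\}$ is bounded.

Assume the stated condition. For each $j$, the unregularized iteration started from $z_j$ at time $j$ converges weakly to some $p_j\in\Omega$. By (5.7) and nonexpansiveness, it stays within $C\sum_{i\ge j}\beta_i$ of $\{z_n\}$. Every weak cluster point of $\{z_n\}$ is therefore within this distance of $p_j$, for each $j$. Hence it equals $\lim p_j$, which lies in $\Omega$.

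If the condition fails, take the appropriate unregularized counterexample and let $\mathscr F=\sigma I$. Put $B=\sum\beta_n$. By (5.7), the regularized and unregularized iterates differ by at most $\sigma Be^{\sigma B}$. For small $\sigma$, both counterexamples persist. $\square$

## 6 Applications

### 6.1 Products of resolvents

The next result is the counterpart of the Brézis–Lions theorem for several mappings.

**Theorem 6.1.** Let $r\ge2$ and let $\{\lambda_n\}\subset(0,1]$ be regular. The following statements are equivalent.

1. For all maximal monotone mappings $\mathscr B_1,\dots,\mathscr B_r$ on a Hilbert space that have a common zero, every sequence
$$z_{n+1}=J^{\mathscr B_r}_{\lambda_n}\cdots J^{\mathscr B_1}_{\lambda_n}z_n$$
converges weakly to a common zero.
2. $\liminf n^{1/4}\lambda_n>0$.

*Proof.* Example 4.1 and Theorem 5.1 have $A=I$ and $f_1=f_2=0$. For (M) with $\gamma=1$, they concern products of two resolvents. Taking the remaining mappings to be zero, we see that (1) implies (2).

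For the converse, given $z$, put $x_0=z$ and $x_i=J_\lambda^{\mathscr B_i}x_{i-1}$. Define
$$\Psi_\lambda z=x_r,\qquad E_\lambda(z)=\sum_i\|x_i-x_{i-1}\|^2,\qquad\operatorname{Res}(z)=\sum_i\|z-J_1^{\mathscr B_i}z\|^2 .$$
The mapping $\Psi_\lambda$ is nonexpansive, and $\|z-\Psi_\lambda z\|^2\le rE_\lambda(z)$. For a common zero $p$, firm nonexpansiveness gives
$$\|\Psi_\lambda z-p\|^2\le\|z-p\|^2-E_\lambda(z).$$
Lemma 2.2(1) with $f=0$ gives
$$\lambda\|z-J_1^{\mathscr B_i}z\|\le\|z-J_\lambda^{\mathscr B_i}z\|\le\|z-x_{i-1}\|+\|x_{i-1}-x_i\|\le(rE_\lambda(z))^{1/2}.$$
Applied to one factor at a time, it also gives $\|\Psi_\mu z-\Psi_\lambda z\|\le|1-\mu/\lambda|(rE_\lambda(z))^{1/2}$. Finally, (3.1) holds for the set of common zeros. These are all the facts used in the proof of Theorem 4.3, which now applies with $m=2$. $\square$

Thus, for $\lambda_n=n^{-a}$ with $1/4<a\le1/2$, alternating resolvents need not converge weakly, although the proximal point algorithm converges weakly for each of the two mappings separately.

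### 6.2 Power-law parameters

**Corollary 6.2.** Let $\lambda_n=\lambda_1n^{-a}$ and $\alpha_n=n^{-b}$, where $0<\lambda_1\le1$, $a\ge0$ and $b\in\mathbb R$. Recall that $m=2$ for (M) and $m=3$ for (D).

1. The iterates always converge strongly to $u$ if and only if $(m-1)a<b\le1-a$.
2. Outside this range, they always converge weakly to a point of $\Omega$ if and only if $a+b>1$ and $a\le1/(2m)$.

*Proof.* The first assertion is Theorem 4.4. If $a+b>1$, the second is Theorem 5.3. In the remaining case, $a+b\le1$ and $b\le(m-1)a$. The proof of Theorem 4.4 then shows that the iterates of Example 4.1 do not converge to its only solution. $\square$

**Remark 6.3.** For (D) with $\lambda_n\to0$, assumption (A5) holds from some index on, so the convergence statements require only (A1)–(A4). For instance, with $\lambda_n=n^{-1/4}$ and $\alpha_n=n^{-3/4}$, algorithm (D) converges strongly to $u$ without any knowledge of $\|A\|$, $\tau$, $\sigma$ or $L$. With the same step sizes and $\alpha_n=0$, it converges in every finite-dimensional space, but may fail to converge weakly in $\ell^2$.
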